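\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{Superconvergence of Minimum Energy Distance Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A point set that minimises a kernel discrepancy is usually credited with an error proportional to that discrepancy.
This article identifies a setting in which the error on smooth integrands is controlled by the \emph{square} of the discrepancy.
Consider the energy distance with exponent $0<\beta<2$, and a smooth positive density on a compact connected manifold without boundary, of dimension $d\ge2$.
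We prove that any $N$ equally weighted points that cannot be improved by relocating one of them attain the optimal cubature rate $N^{-s/d}$ in every Sobolev space $W^{s,q}$ with $d/q<s<d+\beta$.
The threshold is twice the smoothness for which the points were designed, and in general it cannot be raised.
For $\beta=1$, we also show that compressing $n$ data in this way leaves sufficiently regular minimum kernel discrepancy estimators unchanged to first order, once the compression error is $o(n^{-1/4})$.
\end{abstract}

\section{Introduction}

A kernel discrepancy $D_k$ can be minimised in either of its arguments.
In quasi Monte Carlo the distribution is given and points are fitted to it, while in statistics the points are given and a distribution is fitted to them.
\citet{oates} proposed that the two subjects be studied together, and asked what happens to a minimum kernel discrepancy estimator when the dataset is replaced by a few representative points.
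In both subjects the standard analysis uses the Cauchy--Schwarz inequality, and so bounds the error by a multiple of $D_k$.

There is evidence that this bound is pessimistic for optimised points.
Maximising the sum of pairwise distances on the sphere $\mathbb{S}^2$ minimises the worst case error in the Sobolev space $H^{3/2}$, but in the experiments of \citet{bssw} the resulting points converged at the optimal rate in $H^s$ up to about $s=4$.
The \emph{support points} of \citet{mak} likewise performed better than their theory predicted.
\citet{chen} proved that stationary points of a kernel discrepancy have error $o(D_k)$ for a fixed integrand, but without a rate for the improvement.

This article determines the improvement for the energy distance with exponent $\beta\in(0,2)$, when the target has a smooth positive density on a closed connected manifold of dimension $d\ge2$.
The kernel then has Sobolev smoothness $(d+\beta)/2$.
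We show that optimised points are rate-optimal for every smoothness below $d+\beta$ at which Sobolev functions are continuous, and we exhibit a target for which they are not rate-optimal above $d+\beta$.
For smooth integrands and $\beta=1$, the error bound improves from $N^{-1/2-1/(2d)}$ to $N^{-1-1/d}$.
On $\mathbb{S}^2$, the proven range of smoothness increases from $s\le3/2$ to $s<3$.
Global minimisation is not required; it is enough that no single point can be relocated to advantage.

The proof uses both directions of minimisation.
Every smooth integrand is, up to scale and an additive constant, the influence function of a minimum kernel discrepancy estimator.
For an influence function, optimality of the points removes the part of the cubature error that is linear in the residual measure.
The main work is to control the remaining quadratic part at every location and length scale.

Section~\ref{sec:main} introduces the designs and states the main result.
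Its consequences for cubature and for estimation are derived in Section~\ref{sec:app}.
Section~\ref{sec:theory} contains the proof and a discussion of earlier work, and Section~\ref{sec:open} lists some questions that remain.

\section{Kernels, Designs, and Influence Functions}
\label{sec:main}

Notation is fixed in Section~\ref{sec:setup} and designs are defined in Section~\ref{sec:designs}.
Section~\ref{sec:influence} explains the connection to estimation, and Section~\ref{sec:statement} states the main result.

\subsection{Set-Up and Notation}
\label{sec:setup}

Let $\X\subset\R^m$ be compact, let $0<\beta<2$, and put $K(x):=-|x|^\beta$, with the convention $\nabla K(0):=0$.
The discrepancy of the kernel $k(x,y)=|x|^\beta+|y|^\beta-|x-y|^\beta$ is the \emph{energy distance} \citep{sejdinovic}.
For distributions $P$ and $Q$ on $\X$, write $\nu:=Q-P$.
Then
\begin{align*}
D_k(P,Q)^2=\iint K(x-y)\dd\nu(x)\dd\nu(y)=\int h\dd\nu,\qquad h(x):=\int K(x-y)\dd\nu(y).
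\end{align*}
Up to a constant, $h$ is the difference $\mu_k(Q)-\mu_k(P)$ of the kernel mean elements in the reproducing kernel Hilbert space $\mathcal{H}(k)$.
We also write $H(x):=\int\nabla K(x-y)\dd\nu(y)$, and $B(z,r)$ for a closed Euclidean ball.
The following will be assumed where indicated:
\begin{itemize}
\item[\textbf{A1}] $\X$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$.
\item[\textbf{A2}] $P$ has a smooth, strictly positive density $\pi$ with respect to the volume on $\X$.
\end{itemize}
Smooth means $C^\infty$.
Since $K$ is homogeneous, we may normalise $\operatorname{diam}(\X)\le1$ when convenient.
The letter $C$ denotes a constant that can change between lines, and that never depends on the point set or its size.

It will be useful to separate length scales in $K$.
Let $\gamma\ge0$ be smooth, radial and supported in $B(0,1/2)$, with $\int\gamma^2=1$, and set $\Phi:=\gamma*\gamma$.
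Then $\Phi$ is positive semi-definite and supported in $B(0,1)$, with $0\le\Phi\le\Phi(0)=1$.
By symmetry and scaling there is a $c_0>0$ such that
\begin{align}
K(x)=c_0\int_0^\infty[\Phi(x/t)-1]\,t^{\beta-1}\dd t. \label{eq:scales}
\end{align}
For $\ell>0$ and a finite signed measure $\lambda$, define
\begin{align*}
\kappa_\ell(x):=c_0\int_0^\ell\Phi(x/t)\,t^{\beta-1}\dd t,\qquad
\|\lambda\|_{(\ell)}^2:=\iint\kappa_\ell(x-y)\dd\lambda(x)\dd\lambda(y).
\end{align*}
These norms increase with $\ell$.
Since $\nu$ has zero mass, $\|\nu\|_{(\ell)}\le D_k(P,Q)$ and
\begin{align}
h=\kappa_\ell*\nu+h_\ell,\qquad h_\ell(x):=c_0\int_\ell^\infty\left[\int\Phi\Big(\frac{x-y}{t}\Big)\dd\nu(y)\right]t^{\beta-1}\dd t. \label{eq:split}
\end{align}

\subsection{Exchange-Optimal Designs}
\label{sec:designs}

\begin{definition}
A \emph{design} is a distribution $Q_N=\frac1N\sum_{i=1}^N\delta_{y_i}$ with $y_1,\dots,y_N\in\X$.
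It is \emph{exchange-optimal} for $P$ if $D_k(P,Q_N)$ cannot be reduced by replacing one $y_i$ with another point of $\X$.
\end{definition}

\noindent Global minimisers are exchange-optimal.
By continuity, so is every accumulation point of the algorithm that repeatedly makes the best single replacement.
From now on $\nu=Q_N-P$.

\begin{lemma}[Optimality conditions] \label{lem:exchange}
Let $Q_N$ be exchange-optimal for $P$.
Then
\begin{align}
h(y_i)\le h(x)+\frac{|x-y_i|^\beta}{N}\qquad\text{for all }x\in\X,\ i=1,\dots,N, \label{eq:exchange}
\end{align}
and $D_k(P,Q_N)^2\le\operatorname{diam}(\X)^\beta/N$.
Further, let $u$ be the velocity at $y_i$ of a smooth curve in $\X$ passing through $y_i$.
\begin{enumerate}
\item[(i)] Under \textup{\textbf{A1}} and \textup{\textbf{A2}}, $u\cdot H(y_i)=0$.
\item[(ii)] If $\beta=1$ and $P$ is finitely supported, $|u\cdot H(y_i)|\le|u|\,P(\{y_i\})$.
\end{enumerate}
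\end{lemma}
\begin{proof}
Replacing $y_i$ by $x$ adds $(\delta_x-\delta_{y_i})/N$ to $\nu$, and so adds $\frac2N[h(x)-h(y_i)+|x-y_i|^\beta/N]$ to $D_k^2$.
This gives \eqref{eq:exchange}.
Averaging over $i$ and over $x\sim P$ gives the bound on $D_k^2$.

Let $\tilde h(x):=\int_{y\ne y_i}K(x-y)\dd\nu(y)$.
In both cases $\tilde h$ is differentiable at $y_i$ with gradient $H(y_i)$; in case (i) this is because the functions $|x-\cdot|^{\beta-1}$ are uniformly $P$-integrable.
Since $Q_N(\{y_i\})\ge1/N$, \eqref{eq:exchange} implies $\tilde h(x)-\tilde h(y_i)\ge-P(\{y_i\})|x-y_i|^\beta$.
Letting $x\to y_i$ from both sides along the curve completes the proof.
\end{proof}

\subsection{Influence Functions}
\label{sec:influence}

Transporting $P$ along the flow of a vector field $v$ produces a one-parameter generative model $P_\theta$.
Up to an additive constant, the derivative of $\mu_k(P_\theta)$ at $\theta=0$ is
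\begin{align*}
f_v(y):=\int v(x)\cdot\nabla K(x-y)\dd P(x),
\end{align*}
so $f_v$ is the unnormalised influence function of the minimum kernel discrepancy estimator of $\theta$.
If both $P$ and $Q_N$ are transported, their squared discrepancy changes at the rate
\begin{align*}
\V(v):=\iint[v(x)-v(y)]\cdot\nabla K(x-y)\dd\nu(x)\dd\nu(y).
\end{align*}
These two derivatives are related as follows.

\begin{proposition}[Cubature error of an influence function] \label{prop:identity}
Suppose that $\sup_x\int|\nabla K(x-y)|\dd P(y)<\infty$.
For every design and every bounded measurable $v:\X\to\R^m$,
\begin{align}
\int f_v\dd\nu=\int v\cdot H\dd Q_N-\frac12\V(v). \label{eq:identity}
\end{align}
If $v\in C_c^\infty(\R^m;\R^m)$, then $|\V(v)|\le C\,D_k(P,Q_N)^2$, where $C$ depends only on $v$, $\X$ and $\beta$.
\end{proposition}
\begin{proof}
Fubini's theorem gives $\int v\cdot H\dd P=\int f_v\dd\nu$.
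Since $\nabla K$ is odd, $\V(v)=2\int v\cdot H\dd\nu$, and \eqref{eq:identity} follows.
For the bound, note from \eqref{eq:scales} that $K-\kappa_1$ is smooth.
The two parts of Lemma~\ref{lem:comm} bound the contributions of $\kappa_1$ and of $K-\kappa_1$ by $C\|\nu\|_{(1)}^2\le C\,D_k(P,Q_N)^2$.
\end{proof}

\noindent Under \textbf{A1} and \textbf{A2}, the first term on the right of \eqref{eq:identity} vanishes when the design is exchange-optimal and $v$ is tangent to $\X$.
This is the origin of the square.

\subsection{Main Result}
\label{sec:statement}

Proposition~\ref{prop:identity} does not say how small the discrepancy of an exchange-optimal design is.
Nor does it prevent the discrepancy from being concentrated in a small region, which matters for Sobolev integrands.
Our main result addresses both points.
Let $J:=2d+2$.
For a function $\varphi$ on $\X$, with covariant derivatives $\nabla^i\varphi$, let
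\begin{align*}
\|\varphi\|_{j,r}:=\max_{0\le i\le j}\ r^i\sup_\X|\nabla^i\varphi| .
\end{align*}

\begin{theorem}[Superconvergence at all scales] \label{thm:main}
Assume \textup{\textbf{A1}}, \textup{\textbf{A2}} and $\operatorname{diam}(\X)\le1$.
There is a constant $C$, depending only on $\X$, $P$ and $\beta$, such that every exchange-optimal design satisfies $D_k(P,Q_N)^2\le CN^{-1-\beta/d}$ and
\begin{align}
\left|\sum_{i=1}^N\varphi(y_i)-N\int\varphi\dd P\right|\le C\min\big\{1,(N^{1/d}r)^{-\beta}\big\}\,\|\varphi\|_{2J,r} \label{eq:main}
\end{align}
for all $z\in\X$, all $0<r\le1$, and all $\varphi\in C^{2J}(\X)$ supported in $B(z,r)$.
\end{theorem}

\noindent Thus a smoothed count of the points in a ball is in error by at most a constant, and this bound \emph{decreases} as the ball grows.
The proof is in Section~\ref{sec:theory}.

\section{Applications}
\label{sec:app}

We consider in turn cubature in Sobolev spaces (Section~\ref{sec:sobolev}), points on the sphere (Section~\ref{sec:sphere}), and estimation from compressed data (Section~\ref{sec:compress}).

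\subsection{Cubature in Sobolev Spaces}
\label{sec:sobolev}

Let $W^{s,q}(\X)$ denote the Bessel potential space, and $H^s:=W^{s,2}$.
For $s>d/q$, no rule with $N$ nodes has worst case error of smaller order than $N^{-s/d}$ in this space, whatever its weights \citep{brandolini}.

\begin{corollary}[Doubling of smoothness] \label{cor:sobolev}
Assume \textup{\textbf{A1}}, \textup{\textbf{A2}}.
Let $1\le q\le\infty$ and $s>d/q$, with $s\ne d+\beta$.
Every exchange-optimal design satisfies
\begin{align*}
\left|\frac1N\sum_{i=1}^Nf(y_i)-\int f\dd P\right|\le C\,N^{-\min\{s,\,d+\beta\}/d}\,\|f\|_{W^{s,q}}\qquad\text{for all }f\in W^{s,q}(\X).
\end{align*}
\end{corollary}
\begin{proof}
Let $\|f\|_{W^{s,q}}\le1$ and $\rho:=N^{-1/d}$.
Using a finite partition of unity, we may suppose that $f$ is supported inside one chart.
Expand $f$ in sufficiently regular compactly supported wavelets, starting from a fixed level $j_0$ fine enough that all terms stay in the chart.
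By \citet[][Chapter 6]{meyer},
\begin{align*}
f=\sum_{j\ge j_0}\sum_a\lambda_{j,a}\varphi_{j,a},\qquad \|(\lambda_{j,a})_a\|_{\ell^q}\le C2^{j(d/q-s)},
\end{align*}
with uniform convergence.
At level $j$ there are $O(2^{jd})$ functions $\varphi_{j,a}$, supported in balls of radius $C2^{-j}$ with bounded overlap, and $\|\varphi_{j,a}\|_{2J,2^{-j}}\le C$.

If $2^{-j}\ge\rho$, then $\sum_a|\lambda_{j,a}|\le C2^{j(d-s)}$, so by \eqref{eq:main} level $j$ contributes at most $C\rho^{d+\beta}2^{j(d+\beta-s)}$ to the error.
These terms sum to at most $C\rho^{\min\{s,d+\beta\}}$.

If $2^{-j}<\rho$, the numbers $|\int\varphi_{j,a}\dd\nu|$ are each at most $C/N$ by \eqref{eq:main}, and they sum over $a$ to at most $C$ by bounded overlap.
H\"older's inequality bounds the contribution of level $j$ by $C2^{j(d/q-s)}N^{-1/q}$.
These terms sum to at most $C\rho^s$, which completes the proof.
\end{proof}

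\subsection{Points on the Sphere}
\label{sec:sphere}

For the uniform distribution on $\mathbb{S}^d$, minimising $D_k$ is the same as maximising $\sum_{i,j}|y_i-y_j|^\beta$.
\citet{bssw} define the \emph{strength} of a sequence of designs as the supremum of those $s>d/2$ for which the worst case error in $H^s$ is $O(N^{-s/d})$.
They proved that the maximisers have strength at least $(d+\beta)/2$.
For $d\ge2$, Corollary~\ref{cor:sobolev} raises this to $d+\beta$.
Applying \eqref{eq:main} to a bump function also shows that the covering radius has the optimal order $N^{-1/d}$.

The uniform distribution may admit further cancellation, but under \textbf{A1} and \textbf{A2} alone the threshold is exact:

\begin{theorem}[Sharpness] \label{thm:sharp}
For every $d\ge2$ and $0<\beta<2$ there are a distribution $P$ with smooth positive density on $\mathbb{S}^d$ and a smooth function $f$, such that every sequence of global minimisers $Q_N$ satisfies
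$\limsup_{N\to\infty}N^{1+\beta/d}\,|\int f\dd(Q_N-P)|>0$.
\end{theorem}
\begin{proof}
Fix a unit vector $e$ and let $T_t$ be the flow of $v(x)=e-(e\cdot x)x$ on $\mathbb{S}^d$.
This flow is conformal:
\begin{align*}
|T_tx-T_ty|=\sqrt{\sigma_t(x)\sigma_t(y)}\,|x-y|,\qquad\sigma_t(x)=(\cosh t+(e\cdot x)\sinh t)^{-1}.
\end{align*}
Let $P^0$ be uniform and $P^t:=(T_t)_\#P^0$.
Put $F_Q(t):=D_k(P^t,(T_t)_\#Q)^2$, and let $E_N(t)$ be $N^{1+\beta/d}$ times the minimum of $F_Q(t)$ over designs $Q$ of size $N$.
By \citet{wagner}, $E_N(0)\ge c$ for a constant $c>0$.

Partition the sphere into $N$ cells of equal area and diameter $O(N^{-1/d})$ \citep{feige}, and draw independent uniform points $Y_i,Y_i'$ from cell $i$.
The design on the points $Y_i$ has $\mathbb{E}[F_Q(t)]=N^{-2}\sum_i\mathbb{E}|T_tY_i-T_tY_i'|^\beta$.
Hence $\limsup_NE_N(t)\le C\int\sigma_t^\beta\dd P^0$, with $C$ independent of $t$.
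The integral vanishes as $t\to\infty$, because $\sigma_t\to0$ almost everywhere, $\int\sigma_t^d\dd P^0=1$ and $\beta<d$.
We can therefore fix $\tau$ such that $E_N(\tau)\le c/2$ for all large $N$.

Now $F_Q'(t)$ is the value of $\V(v)$ for the transported pair, so $|F_Q'|\le CF_Q$ by Proposition~\ref{prop:identity}.
It follows that the $E_N$ are Lipschitz on $[0,\tau]$, uniformly in $N$.
At a point $t$ where $E_N$ is differentiable, $E_N'(t)=N^{1+\beta/d}F_Q'(t)$ for every minimising $Q$.
Let $f^t$ be the function $f_v$ formed from $P^t$, which is smooth by Lemma~\ref{lem:elliptic}.
From \eqref{eq:identity} and Lemma~\ref{lem:exchange}, every global minimiser $Q_N$ for $P^t$ then has
\begin{align*}
N^{1+\beta/d}\left|\int f^t\dd(Q_N-P^t)\right|=\tfrac12|E_N'(t)|.
\end{align*}
Finally, $\int_0^\tau|E_N'|\dd t\ge c/2$ for large $N$, so the reverse Fatou lemma shows that $\limsup_N|E_N'(t)|>0$ on a set of positive measure.
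Any $t$ in this set at which all the $E_N$ are differentiable gives the result.
\end{proof}

\subsection{Estimation from Compressed Data}
\label{sec:compress}

In this subsection $\beta=1$ and $\X$ is any compact set.
Let $P_n$ be the empirical distribution of $n$ independent draws from an atomless distribution $P$ on $\X$.
The data are compressed to a design $Q_N$, with $N=N(n)$, that is exchange-optimal \emph{for $P_n$}.
No knowledge of the statistical model is used in this step.

Write $\theta(R)\in\R^p$ for the estimate obtained from a distribution $R$ on $\X$.
Call $v\in C_c^\infty(\R^m;\R^m)$ \emph{admissible} if its flow maps $\X$ onto itself.
We assume:
\begin{itemize}
\item[\textbf{B1}] $\theta(R)=\theta_\star+\int\psi\dd(R-P)+O(D_k(R,P)^2)$ as $D_k(R,P)\to0$, for some $\psi:\X\to\R^p$.
\item[\textbf{B2}] Each component of $\psi$ equals $f_v$ plus a constant, for some admissible $v$.
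\end{itemize}
Appendix~\ref{app:verify} verifies these for two classes of minimum kernel discrepancy estimator.
The first uses any smooth, possibly $\theta$-dependent, kernel under \textbf{A1} and \textbf{A2}, and allows misspecification.
The second uses the energy distance itself with a regular, well-specified generative model on $\R^m$.

\begin{theorem}[Compression without first order loss] \label{thm:compress}
Let $\beta=1$, let $P$ be atomless, and assume \textup{\textbf{B1}}, \textup{\textbf{B2}}.
If $Q_N$ is exchange-optimal for $P_n$ and $D_k(P_n,Q_N)=o_p(n^{-1/4})$, then
\begin{align*}
\sqrt n\,[\theta(Q_N)-\theta(P_n)]\to0\quad\text{in probability}.
\end{align*}
\end{theorem}
\begin{proof}
Since $D_k(P,P_n)=O_p(n^{-1/2})$, we have $D_k(P,Q_N)^2=o_p(n^{-1/2})$.
By \textbf{B1} and \textbf{B2}, it suffices to show that $\int f_v\dd(Q_N-P_n)=o_p(n^{-1/2})$ for admissible $v$.

Continue to form $H$ and $\V$ from $\nu=Q_N-P$, and let $Z_n(x):=\int\nabla K(x-y)\dd(P_n-P)(y)$.
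The data are a.s.\ distinct, so Lemma~\ref{lem:exchange}(ii) with target $P_n$ gives $|v\cdot(H-Z_n)|\le|v|/n$ at each design point.
Also $\int f_v\dd(P_n-P)=\int v\cdot Z_n\dd P$.
Subtracting this from \eqref{eq:identity},
\begin{align}
\int f_v\dd(Q_N-P_n)=\int v\cdot Z_n\dd\nu-\frac12\V(v)+O(n^{-1}). \label{eq:compress}
\end{align}
Proposition~\ref{prop:identity} gives $\V(v)=o_p(n^{-1/2})$.

The components of $\{\nabla K(x-\cdot):x\in\R^m\}$ form bounded semi-algebraic families, hence VC classes, and are therefore Donsker \citep[][Section 19.2]{vdv}.
As $P$ is atomless, $x\mapsto\nabla K(x-\cdot)$ is continuous in $L^2(P)$.
Thus, on bounded sets, $\sqrt nZ_n$ is uniformly bounded in probability and asymptotically equicontinuous.
Let $Z_n^\eta$ be a mollification of $Z_n$ at scale $\eta$.
Then $\sqrt n\sup_\X|Z_n-Z_n^\eta|$ vanishes in probability as first $n\to\infty$ and then $\eta\to0$.
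For fixed $\eta$, Lemma~\ref{lem:comm}(ii) gives $\int v\cdot Z_n^\eta\dd\nu=O_p(n^{-1/2})D_k(P,Q_N)$.
The first term on the right of \eqref{eq:compress} is therefore $o_p(n^{-1/2})$, as required.
\end{proof}

By Lemma~\ref{lem:exchange}, the condition on $D_k(P_n,Q_N)$ holds whenever $N/\sqrt n\to\infty$, in any fixed dimension.
Under \textbf{A1} and \textbf{A2}, a global minimiser for $P_n$ does at least as well as a global minimiser for $P$, so Theorem~\ref{thm:main} gives $D_k(P_n,Q_N)=O_p(N^{-(d+1)/(2d)}+n^{-1/2})$.
In that case $N\gg n^{d/(2d+2)}$ is enough.
An error bound linear in $D_k$ would ask for $N\gg n^{d/(d+1)}$, which is the square of this number.

\section{Multiscale Theory}
\label{sec:theory}

This section proves Theorem~\ref{thm:main}.
Two preliminary estimates are given in Section~\ref{sec:prelim}.
Section~\ref{sec:count} uses the exchange inequality to bound smoothed counting errors by a constant, and Section~\ref{sec:gain} uses the first order condition to gain the factor $(N^{1/d}r)^{-\beta}$.
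Earlier work is discussed in Section~\ref{sec:related}.

Throughout, the hypotheses of Theorem~\ref{thm:main} hold, $Q_N$ is exchange-optimal, and $\rho:=N^{-1/d}$.
Centres of balls lie in $\X$.
Then $P(B(z,r))$ is comparable to $r^d$ for $r\le1$, and geodesic and Euclidean distances are comparable.
Fix a smooth $\chi_0:\R^m\to[0,1]$ that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$, and let $\chi_{z,r}:=\chi_0((\cdot-z)/r)$.

\subsection{Counting Errors and Oscillation}
\label{sec:prelim}

For $0<r\le1$, we measure the counting error and the mean oscillation of $h$, at scales $r$ and above, by
\begin{align*}
a(r)&:=\sup\Big\{N\Big|\int\varphi\dd\nu\Big|:\ r\le t\le1,\ z\in\X,\ \operatorname{supp}\varphi\subset B(z,t),\ \|\varphi\|_{J,t}\le1\Big\},\\
\omega(r)&:=\sup_{r\le t\le1,\ z\in\X}\ \frac{N}{t^{d+\beta}}\inf_{c\in\R}\int_{B(z,t)}|h-c|\dd P.
\end{align*}
From the definition, $a(r/\Lambda)\le\Lambda^Ja(r)$ for $\Lambda\ge1$.
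Similarly, $|\int\varphi\dd\nu|\le Ca(r)\|\varphi\|_{J,r}/N$ whenever $\varphi$ is supported in a ball of radius $4r$.

\begin{lemma}[Oscillation controls counting] \label{lem:osc}
For all $0<r\le1$, $a(r)\le C\omega(r)$.
\end{lemma}
\begin{proof}
Take $\varphi$, $z$ and $t$ as in the definition of $a(r)$.
Let $t_i:=\min\{2^it,1\}$, up to the first index at which $t_i=1$, and let $c_i$ minimise $\int_{B(z,t_i)}|h-c|\dd P$.
Averaging over $B(z,t_i)$ gives $|c_{i+1}-c_i|\le C\omega(r)t_i^\beta/N$.
Summing these increments,
\begin{align*}
\int_{B(z,t_i)}|h-c_0|\dd P\le C\omega(r)(2^it)^{d+\beta}/N,
\end{align*}
where here $c_0$ is the minimiser for $i=0$.
Let $g$ be the function associated to $\varphi$ in Lemma~\ref{lem:elliptic}.
Then $\int\varphi\dd\nu=\int g\,(h-c_0)\dd P$.
Splitting this integral over dyadic annuli and using \eqref{eq:g},
\begin{align*}
\left|\int\varphi\dd\nu\right|\le C\sum_{i\ge0}t^{-d-\beta}2^{-i(2d+\beta)}\,\frac{\omega(r)(2^it)^{d+\beta}}{N}\le\frac{C\omega(r)}{N},
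\end{align*}
as claimed.
\end{proof}

\begin{lemma}[The smooth part of $h$] \label{lem:smooth}
Let $0<\ell\le r\le1$, $z\in\X$ and $c\in\R$.
On $\X\cap B(z,2r)$, for $0\le j\le J+1$,
\begin{align*}
r^j|\nabla^j(h_\ell-c)|\le\frac{C}{r^d}\int_{B(z,r)}|h_\ell-c|\dd P+C\Big(\frac r\ell\Big)^{J+1}\frac{a(\ell)r^\beta}{N}.
\end{align*}
\end{lemma}
\begin{proof}
Write $\partial^j$ for a derivative of order $j$ in $\R^m$, and let $x\in\X$.
For $t\ge\ell$, the $\nu$-integral of $(\partial^j\Phi)((x-\cdot)/t)$ has modulus at most $Ca(\ell)/N$.
When $j=1$ and $t\ge1$ there is an additional factor $1/t$, because $\nabla\Phi(0)=0$.
Differentiating \eqref{eq:split} and using $\beta<2$, we obtain
\begin{align*}
|\partial h_\ell(x)|\le Ca(\ell)\ell^{\beta-2}/N,\qquad|\partial^jh_\ell(x)|\le Ca(\ell)\ell^{\beta-j}/N\quad(2\le j\le J+1).
\end{align*}
A covariant derivative of order $j$ combines ambient derivatives of orders $1,\dots,j$ with bounded coefficients.
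Hence $|\nabla^jh_\ell|\le Ca(\ell)\ell^{\beta-j}/N$ on all of $\X$ for $2\le j\le J+1$, which proves these cases.

For $j=0,1$, apply to $F=h_\ell-c$ the inequality
\begin{align*}
\sup_{\X\cap B(z,2r)}(|F|+r|\nabla F|)\le\frac{C}{r^d}\int_{B(z,r)}|F|\dd P+Cr^2\sup_\X|\nabla^2F|.
\end{align*}
This follows from Taylor's theorem along geodesics from $z$, and the equivalence of norms on affine functions of the normal coordinates.
\end{proof}

\subsection{Bounded Counting Errors}
\label{sec:count}

Inequality \eqref{eq:exchange} bounds $h$ from below everywhere, but from above only at the design points.
The next proof transfers the upper bound from $Q_N$ to $P$.
The cost of the transfer is a localised integral of $-h$ against $\nu$, whose leading part is minus a squared norm and so has a favourable sign.

\begin{proposition}[Bounded counting errors] \label{prop:count}
We have $\omega(\rho)\le C$, and $a(r)\le C$ for all $0<r\le1$.
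Also $|\nu|(B(z,r))\le Cr^d$ for all $z\in\X$ and $r\ge\rho$.
\end{proposition}
\begin{proof}
Constants $\Lambda\ge1$, $A\ge4$ and $L\ge1$ will be chosen, in that order.
Until then, $C$ does not depend on them.
For $r\in\{1,4^{-1},4^{-2},\dots\}$ let
\begin{align*}
Y(z,r):=\frac{N}{r^{d+\beta}}\left[\inf_c\int_{B(z,r)}|h-c|\dd P+\frac12\|\chi_{z,r}\nu\|_{(r/\Lambda)}^2\right].
\end{align*}
We show by induction that $\sup_zY(z,r)\le A$ when $r=1$ or $Nr^d\ge L$.

\paragraph{The largest scale.}
Let $r=1$ and $c=h(y_1)$.
By \eqref{eq:exchange}, $h-c\ge-1/N$ on $\X$, and $h-c\le1/N$ at every design point.
Thus $\int(h-c)\dd P=\int(h-c)\dd Q_N-D_k^2\le1/N$, and so $\int|h-c|\dd P\le3/N$.
Since $\chi_{z,1}=1$ on $\X$ and $\|\nu\|_{(1/\Lambda)}^2\le D_k^2\le1/N$, we have $Y(z,1)\le4$.

\paragraph{Using the exchange inequality.}
Suppose that $r\le1/4$, that $Nr^d\ge L$, and that the claim holds at $4r,16r,\dots,1$.
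Enlarging balls gives $\omega(r)\le4^{d+\beta}A$, so $a(r)\le CA$ by Lemma~\ref{lem:osc}.
Test $\nu$ against $\chi_{z,2r}$ and $\chi_{z,r/2}$.
Provided $L/A$ is large enough, this shows that $Q_N(B(z,2r))\le Cr^d$ and that $B(z,r)$ contains a design point.
Let $c$ be the value of $h$ at that point, and put
\begin{align*}
\chi:=\chi_{z,r},\qquad\ell:=r/\Lambda,\qquad I:=\int\chi^2|h-c|\dd P.
\end{align*}
By \eqref{eq:exchange}, $h-c\ge-(3r)^\beta/N$ on $\X\cap B(z,2r)$, and $h-c\le(3r)^\beta/N$ at the design points in this ball.
Using these two facts in turn,
\begin{align}
I\le\int\chi^2(h-c)\dd P+\frac{Cr^{d+\beta}}{N}\le-\int\chi^2(h-c)\dd\nu+\frac{Cr^{d+\beta}}{N}. \label{eq:transfer}
\end{align}
We now split $h$ according to \eqref{eq:split}.

\paragraph{The rough part.}
The function $\tilde\chi:=\chi_{z,4r}$ equals $1$ within distance $\ell$ of the support of $\chi$.
Therefore
\begin{align*}
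\int\chi^2(\kappa_\ell*\nu)\dd\nu=\|\chi\nu\|_{(\ell)}^2+\iint[\chi(x)-\chi(y)]\kappa_\ell(x-y)\dd(\chi\nu)(x)\dd(\tilde\chi\nu)(y).
\end{align*}
Rescale space by $\ell$, using $\kappa_\ell=\ell^\beta\kappa_1(\cdot/\ell)$, and apply Lemma~\ref{lem:comm}(i) to $\chi_0(\cdot/\Lambda)$.
The last term is then at most $C\Lambda^{-1}\|\chi\nu\|_{(\ell)}\|\tilde\chi\nu\|_{(\ell)}$ in modulus.
By the induction hypothesis, $\|\tilde\chi\nu\|_{(\ell)}^2\le\|\tilde\chi\nu\|_{(4\ell)}^2\le CAr^{d+\beta}/N$.
Young's inequality gives
\begin{align}
-\int\chi^2(\kappa_\ell*\nu)\dd\nu\le-\frac12\|\chi\nu\|_{(\ell)}^2+\frac{CA}{\Lambda^2}\,\frac{r^{d+\beta}}{N}. \label{eq:rough}
\end{align}

\paragraph{The smooth part.}
The kernel $\kappa_\ell$ is bounded by $C\ell^\beta$ and supported in $B(0,\ell)$, and $|\nu|(B(z,2r))\le Cr^d$.
Hence
\begin{align*}
\int_{B(z,r)}|h_\ell-c|\dd P\le I+\int_{B(z,r)}|\kappa_\ell*\nu|\dd P\le I+Cr^d\ell^{d+\beta}.
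\end{align*}
Since $a(r)\le CA$ and $a(\ell)\le C\Lambda^JA$, Lemma~\ref{lem:smooth} gives
\begin{align}
\left|\int\chi^2(h_\ell-c)\dd\nu\right|\le\frac{CA}{N}\|\chi^2(h_\ell-c)\|_{J,r}
\le\frac{CA}{N}\left[\frac{I}{r^d}+\frac{r^{d+\beta}}{\Lambda^{d+\beta}}+\frac{\Lambda^{2J+1}Ar^\beta}{N}\right]. \label{eq:smooth}
\end{align}

\paragraph{Closing the induction.}
Let $Y':=Nr^{-d-\beta}[I+\frac12\|\chi\nu\|_{(\ell)}^2]$, which is finite and at least $Y(z,r)$.
Combine \eqref{eq:transfer}, \eqref{eq:rough} and \eqref{eq:smooth}, using $d+\beta>2$ and $Nr^d\ge L$.
For a constant $C_*$ independent of $\Lambda$, $A$ and $L$,
\begin{align*}
Y'\le C_*\left[1+\frac{A}{\Lambda^2}+\frac ALY'+\frac{\Lambda^{2J+1}A^2}{L}\right].
\end{align*}
Choose $\Lambda^2\ge8C_*$ and $A\ge8C_*$.
Then choose $L$ large enough for the earlier requirement on $L/A$, and so that $C_*\Lambda^{2J+1}A/L\le1/4$.
We obtain $Y'\le A/8+A/8+Y'/2+A/4$, so $Y'\le A$ and the induction is complete.

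The smallest scale reached is at most $4L^{1/d}\rho$.
Enlarging balls gives $\omega(\rho)\le C$, and hence $a(\rho)\le C$.
Testing against $\chi_{z,r}$ gives $|\nu|(B(z,r))\le Cr^d$ for $r\ge\rho$.
In particular $|\nu|(B(z,\rho))\le C/N$, which bounds the counting error at all scales below $\rho$.
\end{proof}

Applying Proposition~\ref{prop:count} first in $y$ and then in $x$ gives a bilinear version.
If $0<t\le1$ and $b$ is supported in $B(z,2t)\times B(z,2t)$, then
\begin{align}
\left|\iint b\dd\nu\dd\nu\right|\le\frac{C}{N^2}\max_{0\le i,j\le J}t^{i+j}\sup|\nabla_x^i\nabla_y^jb|. \label{eq:bilinear}
\end{align}

\subsection{Superconvergence}
\label{sec:gain}

We can now localise the bound in Proposition~\ref{prop:identity}.
A \emph{partition at scale $t$} will mean a smooth partition of unity $(\eta_a)$ on $\X$, subordinate to balls $B(z_a,t)$ whose centres are $t/2$-separated, with $\|\eta_a\|_{J,t}\le C$.
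Norms of vector fields are taken componentwise in $\R^m$.

\begin{lemma}[Local bound on $\V$] \label{lem:local}
Let $\rho\le r\le1$, and let $v$ be tangent to $\X$ and supported in $B(z,r)$.
Then $|\V(v)|\le Cr^{d-1}\rho^{d+\beta}\|v\|_{J,r}$.
\end{lemma}
\begin{proof}
Let $\|v\|_{J,r}\le1$, so that $v$ has Lipschitz constant at most $C/r$.
By \eqref{eq:scales},
\begin{align*}
\V(v)=c_0\int_0^\infty\left[\iint b_t\dd\nu\dd\nu\right]t^{\beta-1}\dd t,\qquad
b_t(x,y):=\frac{v(x)-v(y)}{t}\cdot(\nabla\Phi)\Big(\frac{x-y}{t}\Big).
\end{align*}
For $t\le r$, the function $b_t$ vanishes unless $x\in B(z,2r)$ and $|x-y|\le t$, and it satisfies $t^{i+j}|\nabla_x^i\nabla_y^jb_t|\le C/r$ for $i,j\le J$.
There are three ranges of $t$ to consider.

For $t<\rho$, the mass bound in Proposition~\ref{prop:count} gives $|\iint b_t\dd\nu\dd\nu|\le Cr^{d-1}\rho^d$.
This range contributes at most $Cr^{d-1}\rho^{d+\beta}$.

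For $\rho\le t\le r$, a partition at scale $t$ in the variable $x$ splits $b_t$ into $O((r/t)^d)$ terms, each of which is covered by \eqref{eq:bilinear}.
Since $\beta<d$, this range contributes at most
\begin{align*}
\frac{Cr^{d-1}}{N^2}\int_\rho^rt^{\beta-d-1}\dd t\le Cr^{d-1}\rho^{d+\beta}.
\end{align*}

The range $t>r$ contributes exactly $2\int v\cdot\nabla h_r\dd\nu$.
Since $a\le C$ at all scales, $|\kappa_r*\nu|\le Cr^\beta/N$ on $\X$.
Together with $\omega(r)\le C$, this gives $\int_{B(z,r)}|h_r-c|\dd P\le Cr^{d+\beta}/N$ for some $c$.
As $v$ is tangent, Lemma~\ref{lem:smooth} with $\ell=r$ yields $\|v\cdot\nabla h_r\|_{J,r}\le Cr^{\beta-1}/N$.
This range therefore contributes at most
$Cr^{\beta-1}/N^2=Cr^{d-1}\rho^{d+\beta}(\rho/r)^{d-\beta}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $r<\rho$, \eqref{eq:main} is part of Proposition~\ref{prop:count}.
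Let $r\ge\rho$ and $\|\varphi\|_{2J,r}\le1$.
Lemma~\ref{lem:elliptic} provides a tangent field $v$ such that $f_v-\varphi$ is constant.
By Lemma~\ref{lem:exchange}(i) and \eqref{eq:identity}, $\int\varphi\dd\nu=-\V(v)/2$.
For a partition at scale $r$, \eqref{eq:v} gives
\begin{align*}
\sum_a\|\eta_av\|_{J,r}\le Cr^{1-d-\beta}\sum_a\Big(1+\frac{|z_a-z|}{r}\Big)^{-(2d+\beta-1)}\le Cr^{1-d-\beta},
\end{align*}
because $2d+\beta-1>d$.
Since $\V$ is linear, Lemma~\ref{lem:local} gives $|\int\varphi\dd\nu|\le Cr^{-\beta}\rho^{d+\beta}$, which is \eqref{eq:main}.

It remains to bound $D_k^2=c_0\int_0^\infty[\iint\Phi((x-y)/t)\dd\nu\dd\nu]\,t^{\beta-1}\dd t$.
As in Lemma~\ref{lem:local}, the inner integral is at most $C/N$ for $t<\rho$, and at most $Ct^{-d}/N^2$ for $\rho\le t\le1$.
For $t>1$, replacing $\Phi$ by $\Phi-1$ and using \eqref{eq:bilinear} at scale $1$ gives the bound $Ct^{-2}/N^2$.
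Integrating, $D_k^2\le C\rho^\beta/N$, as claimed.
\end{proof}

\subsection{Related Work}
\label{sec:related}

The order of the smallest energy distance is classical on the sphere \citep{stolarsky,beck,wagner}, and sharp rates for more general targets were recently obtained by \citet{colasanto}.
These results control the cubature error through the first power of $D_k$.
To our knowledge, the lower bound $(d+\beta)/2$ of \citet{bssw} on the strength of the maximisers had not been improved, although strengths of some random configurations have been studied \citep{delatorre}.
Equal-weight rules that are optimal for every smoothness do exist \citep{bondarenko,gariboldi}.
What is new here is the accuracy of points produced by one fixed criterion of low smoothness, optimised one point at a time.

The closest earlier result is that of \citet{chen}, who observed that a stationary design integrates certain derivatives of the kernel exactly, and deduced an error $o(D_k)$.
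Their setting covers general differentiable kernels, and so is not contained in ours.
Doubling of rates is also known for orthogonal projection in $\mathcal{H}(k)$ \citep{schaback}, which applies to cubature with optimised weights.
That argument is unavailable when weights are equal.

Several of our tools come from the study of Coulomb gases.
Identity \eqref{eq:identity} is a zero temperature form of the loop equation \citep{johansson}, and \citet{leble} used transport of the background measure to control smooth statistics of planar logarithmic gases and their minimisers.
Bounds of the form $|\V(v)|\le CD_k^2$ are known there as commutator estimates \citep{serfaty,nguyen}, and we claim no novelty for Lemma~\ref{lem:comm}.
Induction on scales underlies the local laws of \citet{rota} and \citet{armstrong}, which rely on a screening construction for the Coulomb field.
One-point comparisons such as \eqref{eq:exchange} are standard for Fekete points \citep{dahlberg}.
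Proposition~\ref{prop:count} obtains a local law from the one-point comparison without screening, for an operator whose order $d+\beta$ exceeds two.

On the statistical side, \citet{briol} and \citet{niu} studied the effect of approximating the model by Monte Carlo and quasi Monte Carlo points, while \citet{teymur} studied the selection of representative points.
Randomised kernel thinning achieves error $O(1/N)$ for a single integrand, up to a logarithmic factor \citep{dwivedi}, and returns a subset of the data.
Theorem~\ref{thm:compress} instead concerns optimised points, and on manifolds it permits $N$ to be of smaller order than $\sqrt n$.

\section{Open Research Directions}
\label{sec:open}

The results above leave the following questions unanswered.
\begin{enumerate}
\item \textbf{The uniform sphere.}
If the local contributions to $\V(v)$ cancelled like independent variables, a further factor $N^{-1/2}$ would be gained.
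This heuristic predicts strength $3d/2+\beta$, which agrees with the value $4$ observed on $\mathbb{S}^2$.
We have proved only $d+\beta$.
By Theorem~\ref{thm:sharp}, any improvement must use more than \textbf{A1} and \textbf{A2}.

\item \textbf{Boundaries and tails.}
Proposition~\ref{prop:identity} does not require a closed manifold, but Lemma~\ref{lem:elliptic} does.
It is not known which integrands superconverge on a cube, or for a target of unbounded support.

\item \textbf{Other kernels.}
The exchange inequality has the correct scaling because $\beta<2$.
Smoother kernels may require several points to be moved together.
Tensor product kernels are a separate challenge, since their norms are not stable under general smooth deformations.

\item \textbf{High dimensions.}
We have not tracked the dependence of the constants on $d$, and so cannot say how large $N$ must be before the improved rate is visible.
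\end{enumerate}

\appendix

\section*{Appendices}

Appendix~\ref{app:aux} proves two analytic estimates used in the main text.
Appendix~\ref{app:verify} verifies \textbf{B1} and \textbf{B2} for minimum kernel discrepancy estimators.

\section{Auxiliary Results}
\label{app:aux}

Write $\langle\xi\rangle:=(1+|\xi|^2)^{1/2}$, and let a hat denote the Fourier transform.

\begin{lemma}[Commutator estimate] \label{lem:comm}
Let $\lambda,\lambda'$ be finite signed measures of compact support in $\R^m$.
\begin{enumerate}
\item[(i)] Let $U$ be $\kappa_1$ or one of its first partial derivatives, and let $\chi\in C_c^\infty(\R^m)$.
With the integrand set to zero on the diagonal, and $C$ independent of $\chi$, $\lambda$ and $\lambda'$,
\begin{align*}
\left|\iint[\chi(x)-\chi(y)]U(x-y)\dd\lambda(x)\dd\lambda'(y)\right|\le C\|\lambda\|_{(1)}\|\lambda'\|_{(1)}\int|\zeta|\langle\zeta\rangle^{m+\beta}|\hat\chi(\zeta)|\dd\zeta.
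\end{align*}
\item[(ii)] Let $\lambda$ be supported in $\X$.
For smooth $F$, we have $|\int F\dd\lambda|\le C\|F\|_{C^{m+1}}\|\lambda\|_{(1)}$, the norm of $F$ being taken on a fixed neighbourhood of $\X$.
For smooth $b$, we have $|\iint b\dd\lambda\dd\lambda|\le C\|b\|_{C^{2m+2}}\|\lambda\|_{(1)}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The transform of $\kappa_1$ is $w(\xi)=c_0\int_0^1\hat\Phi(t\xi)\,t^{m+\beta-1}\dd t$.
Since $\hat\Phi$ is a non-negative Schwartz function with $\hat\Phi(0)>0$, the function $w$ is comparable to $\langle\xi\rangle^{-m-\beta}$, and $|\nabla w(\xi)|\le C\langle\xi\rangle^{-m-\beta-1}$.
Thus $\|\cdot\|_{(1)}$ is equivalent to the norm of $H^{-(m+\beta)/2}(\R^m)$.
Part (ii) follows by duality after inserting a cut-off, applied once for $F$ and twice for $b$.

For (i), note that $|\nabla\kappa_1(x)|\le C|x|^{\beta-1}$, so $U$ is integrable and the integrand is continuous.
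By mollification, we may suppose that $\lambda$ and $\lambda'$ have smooth densities.
Up to a constant, the double integral then equals
\begin{align*}
\iint\hat\chi(\zeta)\,[\hat U(\xi)-\hat U(\xi+\zeta)]\,\hat\lambda'(\xi)\,\overline{\hat\lambda(\xi+\zeta)}\dd\xi\dd\zeta.
\end{align*}
Here $\hat U$ is $w$ or $\mathrm{i}\xi_jw$, so $|\nabla\hat U|\le Cw$.
The mean value theorem and the inequality $\langle\xi+\zeta\rangle\le2\langle\xi\rangle\langle\zeta\rangle$ give
\begin{align*}
|\hat U(\xi)-\hat U(\xi+\zeta)|\le C|\zeta|\langle\zeta\rangle^{m+\beta}\sqrt{w(\xi)w(\xi+\zeta)}.
\end{align*}
Cauchy--Schwarz in $\xi$ completes the proof.
\end{proof}

The next lemma uses three standard facts about pseudodifferential operators on a closed manifold of dimension $d$.
\begin{itemize}
\item[(F1)] Suppose an integral kernel is smooth off the diagonal and, in local coordinates, has an asymptotic expansion $\sum_{j\ge0}A_j(x,x-y)$, where $A_j(x,u)$ is smooth for $u\ne0$ and homogeneous in $u$ of degree $\beta+j$, and the remainders become arbitrarily smooth.
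Then it defines a pseudodifferential operator of order $-d-\beta$, whose principal symbol is the Fourier transform of $A_0(x,\cdot)$ \citep[][Section 7.1]{hsiao}.
\item[(F2)] A formally self-adjoint elliptic operator of order $\tau$ that is injective on smooth functions has a pseudodifferential inverse of order $-\tau$ \citep[][Section 8]{shubin}.
\item[(F3)] The kernel of an operator of order $\tau>0$ satisfies $|\nabla_x^jA(x,y)|\le C_j|x-y|^{-d-\tau-j}$ for $x\ne y$ \citep[][Chapter 7, Section 2]{taylor}.
\end{itemize}

\begin{lemma}[Smooth functions are influence functions] \label{lem:elliptic}
Assume \textup{\textbf{A1}}, \textup{\textbf{A2}}.
If $v$ is a smooth tangent field, then $f_v$ is smooth on $\X$.
Conversely, let $\varphi\in C^J(\X)$ be supported in $B(z,r)$, where $0<r\le1$.
There is a function $g$ with $\int g\dd P=0$, such that $\int K(\cdot-y)g(y)\dd P(y)-\varphi$ is constant on $\X$ and
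\begin{align}
|g(x)|\le Cr^{-d-\beta}(1+|x-z|/r)^{-(2d+\beta)}\|\varphi\|_{J,r}. \label{eq:g}
\end{align}
If $\varphi\in C^{2J}(\X)$, there is a tangent field $v$, smooth when $\varphi$ is, such that $f_v-\varphi$ is constant on $\X$ and
\begin{align}
r^j|\nabla^jv(x)|\le Cr^{1-d-\beta}(1+|x-z|/r)^{-(2d+\beta-1)}\|\varphi\|_{2J,r},\qquad0\le j\le J. \label{eq:v}
\end{align}
\end{lemma}
\begin{proof}
Let $Sg:=\int K(\cdot-y)g(y)\dd P(y)$.
In a chart, the squared Euclidean distance between the points with coordinates $x$ and $x-u$ is smooth, and its Taylor series in $u$ starts with a positive definite quadratic form $q_x(u)$.
Thus (F1) applies, with $A_0$ a positive multiple of $-q_x(u)^{\beta/2}$.
For $0<\beta<2$, the transform of $-|u|^\beta$ is a positive multiple of $|\xi|^{-d-\beta}$ away from the origin, so $S$ is elliptic.

Let $Mg:=\int g\dd P$, which is a smoothing operator, and put $S_0:=(I-M)S(I-M)+M$.
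This operator is elliptic, self-adjoint in $L^2(P)$, and commutes with $M$.
It is injective because $\int gSg\dd P\ge\|gP\|_{(1)}^2>0$ for non-zero $g$ of mean zero.
By (F2), $g:=S_0^{-1}(I-M)\varphi$ is obtained from $\varphi$ by an operator of order $d+\beta$.
It has mean zero, and $Sg-\varphi$ is constant.

For a tangent field $v$, integration by parts gives $f_v=S(-\pi^{-1}\operatorname{div}(\pi v))$, which proves the first assertion.
Let $\Delta_\pi:=\pi^{-1}\operatorname{div}(\pi\nabla\,\cdot\,)$.
Since $\X$ is connected, (F2) applies to $M-\Delta_\pi$.
Set $v:=\nabla(M-\Delta_\pi)^{-1}g$.
Then $f_v=Sg$, and the components of $v$ are obtained from $\varphi$ by operators of order $d+\beta-1$.

It remains to bound $\nabla^jA\varphi$ for an operator $A$ of order $\tau>0$, given $\|\varphi\|_{i,r}\le1$ for some $i>d+\tau+j$.
After localising to a chart, $|\hat\varphi(\xi)|\le Cr^d\langle r\xi\rangle^{-i}$.
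Hence
\begin{align*}
|\nabla^jA\varphi|\le C\int\langle\xi\rangle^{\tau+j}r^d\langle r\xi\rangle^{-i}\dd\xi\le Cr^{-\tau-j}.
\end{align*}
For $|x-z|\ge2r$, (F3) gives the further bound $Cr^d|x-z|^{-d-\tau-j}$.
Taking $\tau=d+\beta$ with $i=J$, and $\tau=d+\beta-1$ with $i=2J$, gives \eqref{eq:g} and \eqref{eq:v}.
\end{proof}

\section{Assumptions for Minimum Kernel Discrepancy Estimators}
\label{app:verify}

Following \citet{oates}, let $k_\theta$ be the kernel used for estimation, centred at $P_\theta$.
The estimator $\theta(R)$ minimises $L_R(\theta):=\iint k_\theta\dd R\dd R$ over a compact set $\Theta\subset\R^p$.

\begin{proposition}
Let $\beta=1$.
Suppose that $L_P$ has a unique minimiser $\theta_\star$, which is interior to $\Theta$, and that its Hessian $2\Gamma$ there is positive definite.
Then \textup{\textbf{B1}} and \textup{\textbf{B2}} hold in each of the following cases, where regularity in $\theta$ is required on a neighbourhood of $\Theta$.
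\begin{enumerate}
\item[(i)] \textup{\textbf{A1}} and \textup{\textbf{A2}} hold, and $k_\theta(x,y)$ is smooth in $(\theta,x,y)$.
\item[(ii)] Estimation uses the energy kernel $k$, and $\theta\mapsto\mu_k(P_\theta)$ is $C^3$ into $\mathcal{H}(k)$.
The distribution $P=P_{\theta_\star}$ is atomless and supported in the interior of $\X$.
Further, $P_\theta=G^\theta_\#\mathbb{P}$, where $G^\theta(u)$ is Lipschitz in $\theta$ uniformly in $u$, and $\partial_{\theta_j}G^\theta(u)|_{\theta=\theta_\star}=v_j(G^{\theta_\star}(u))$ for smooth vector fields $v_j$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\epsilon:=D_k(R,P)$.
We first claim that $L_R-L_P$, after subtracting a term independent of $\theta$, is $O(\epsilon)$ in $C^2(\Theta)$, and that its gradient at $\theta_\star$ is $2\int\psi_0\dd(R-P)+O(\epsilon^2)$.

In case (i), this follows by expanding $R=P+(R-P)$ and using Lemma~\ref{lem:comm}(ii), with $\psi_0(x)=\int\partial_\theta k_\theta(x,y)\dd P(y)|_{\theta=\theta_\star}$.
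In case (ii), the $\theta$-dependent part of $L_R-L_P$ is $-2\langle\mu_k(R)-\mu_k(P),\mu_k(P_\theta)\rangle_{\mathcal{H}(k)}$.
The claim then follows from Cauchy--Schwarz and dominated convergence, with $\psi_0=-(f_{v_1},\dots,f_{v_p})$.

Uniform convergence gives $u:=\theta(R)-\theta_\star\to0$ as $\epsilon\to0$.
The first order condition reads
\begin{align*}
0=2\Gamma u+2\int\psi_0\dd(R-P)+O(|u|^2+\epsilon|u|+\epsilon^2).
\end{align*}
Hence $u=O(\epsilon)$, and \textbf{B1} holds with $\psi=-\Gamma^{-1}\psi_0$.

In case (i), $\psi$ is smooth, so \textbf{B2} follows from Lemma~\ref{lem:elliptic} on extending the tangent fields to $\R^m$.
In case (ii), multiply each $v_j$ by a cut-off that equals $1$ on the support of $P$ and is compactly supported in the interior of $\X$.
This makes $v_j$ admissible without changing $f_{v_j}$, and \textbf{B2} follows by linearity.
\end{proof}

\end{document}
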